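# Independence Tests for Sparse Bayes Nets Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based algorithms learn the graph of a Bayes net by testing conditional independence statements. Polynomially many tests suffice when the distribution is faithful to a DAG of bounded in-degree. Without faithfulness, Chickering et al. (JMLR 2004) showed that learning is NP-hard, but their result does not bound the number of tests.

We show that this number depends on whether the distribution may have zeros. For general distributions on $n$ variables it is $2^{\Theta(n)}$, even if a DAG of in-degree two is promised to exist and the output may have in-degree $\Omega(n)$. Over an alphabet of constant size, $2^{\Omega(\sqrt n)}$ tests are necessary. These bounds hold for adaptive randomized algorithms with unlimited running time. For strictly positive distributions and in-degree $d$, the number of tests is $n^{\Theta(d)}$, with no faithfulness assumption of any kind.

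## 1 Introduction

A Bayes net [Pea88] describes a distribution $\mathbb P$ on $X_1,\dots,X_n$ through a directed acyclic graph (DAG) $\mathcal G$ and the factorization
$$\mathbb P(x)=\prod_{v}\mathbb P\big(x_v\mid x_{\mathrm{Pa}(v)}\big).$$
When this factorization holds, $\mathcal G$ is called an *I-map* of $\mathbb P$. Complete DAGs are I-maps of every distribution, so the aim of structure learning is to find a sparse one. We write $\deg(\mathbb P)$ for the least $d$ such that $\mathbb P$ has an I-map with all in-degrees at most $d$.

Constraint-based algorithms access $\mathbb P$ only through conditional independence tests. They are usually analyzed under *faithfulness*, which says that $\mathbb P$ satisfies no independence statement beyond those implied by its DAG. For a faithful distribution of in-degree $d$, the PC algorithm [SGS00] can stop after $n^{d+2}$ tests, and the algorithm of [MAGK21] uses $O(n^2+nd^22^d)$ tests.

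Faithfulness fails in simple examples. Let $X_1,X_2$ be independent fair bits, and let $X_3$ equal $X_1\oplus X_2$ with probability $0.9$. The three variables are pairwise independent, so PC deletes every edge and returns a graph that is not an I-map.

A line of work has therefore sought weaker assumptions [RSZ06, RU18, SWU21, LAR22]. The sparsest permutation algorithm of Raskutti and Uhler [RU18] searches over all orderings of the variables and uses exponentially many tests. Its greedy relatives [SWU21, LAR22] avoid exhaustive search, but need stronger assumptions. This leaves the following question.

> If $\mathbb P$ is only known to have an I-map of bounded in-degree, do polynomially many independence tests suffice to find one?

**Remark.** Chickering, Heckerman and Meek [CHM04] proved that deciding whether there is an I-map with few parameters is NP-hard, even with an independence oracle. Bhattacharyya, Choo, Gayen and Myrisiotis [BCGM25] extended this to finding such an I-map when it is promised to exist. These results concern running time. They leave open the possibility that a few tests contain all the information needed. As far as we know, neither a superpolynomial lower bound nor a subexponential upper bound on the number of tests was available for any fixed $d\ge2$.

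### 1.1 Our Contributions

The answer is no in general, and yes for strictly positive distributions.

**Definition 1.1 (The $\texttt{SPARSE-MAP}_d$ problem).** Given only an independence oracle for a distribution $\mathbb P$ on $n$ variables, and the promise that $\deg(\mathbb P)\le d$, output an I-map of $\mathbb P$ of in-degree at most $d$.

Algorithms may be adaptive and randomized, and must succeed with probability at least $2/3$. We count oracle queries in the worst case and place no limit on time.

**Contribution 1.** We prove an unconditional lower bound at in-degree two. It holds even if the output may be much denser than promised.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $20\le q\le 2^n$. Put $\Delta=c\sqrt{n\log q}$. For distributions on $n$ variables with at most $q$ values each, both of the following tasks require at least $2^{\Delta}$ queries:*

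1. *distinguishing $\deg(\mathbb P)\le2$ from $\deg(\mathbb P)>\Delta$;*
2. *finding an I-map of in-degree at most $\Delta$, given the promise that $\deg(\mathbb P)\le 2$.*

For $q=20$, the promised Bayes net has $O(n)$ parameters and the bound is $2^{\Omega(\sqrt n)}$. For $q=2^n$, the bound is $2^{\Omega(n)}$. Since $\binom n2 2^{n-2}$ queries determine the entire oracle, the query complexity of $\texttt{SPARSE-MAP}_d$ over unrestricted finite alphabets is $2^{\Theta(n)}$ for every fixed $d\geq 2$. For $d=1$, $O(n^3)$ queries suffice (Remark 4.7).

The theorem also separates constraint-based from score-based learning. Every DAG satisfies $\sum_v H(X_v\mid X_{\mathrm{Pa}(v)})\ge H(X)$, with equality exactly for I-maps. Under the promise $\deg(\mathbb P)\le 2$, the entropies of the $O(n^3)$ sets of at most three variables therefore identify an I-map of in-degree two.

**Contribution 2.** If every outcome has positive probability, tests with small conditioning sets contain all the information needed.

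**Theorem 1.3.**

1. *Let $d\ge1$, and let $\mathbb P$ be strictly positive with $\deg(\mathbb P)\le d$. The answers to the at most $n^{2d+1}$ tests $X_u\perp X_v\mid X_C$ with $|C|\le 2d-1$ determine all I-maps of $\mathbb P$ of in-degree at most $d$.*
2. *For each fixed $d\ge3$, $\texttt{SPARSE-MAP}_d$ requires $\Omega(n^{d-2})$ queries on strictly positive distributions, with alphabet sizes depending only on $d$.*

The tests in the first part are nonadaptive, and they allow one to select an I-map with the fewest edges or parameters among those of in-degree at most $d$. The second part shows that the exponent of $n$ must grow with $d$, unlike in the faithful case.

### 1.2 Paper Outline

Section 2 collects definitions, tools and related work, and Section 3 explains the proofs informally. Section 4 proves Theorem 1.2 and Section 5 proves Theorem 1.3. Section 6 states what remains open.

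## 2 Preliminaries

### 2.1 Notation

All variables take finitely many values. For a set $S$ of variables, $X_S$ denotes their joint value. We abbreviate $A\cup C$ to $AC$. Saying that one random variable is a *function* of another means that this holds with probability one.

A *query* is a triple $(A,B,C)$ of disjoint sets of variables with $A,B\neq\emptyset$. It is *true in $\mathbb P$* if $X_A\perp X_B\mid X_C$, and the *independence oracle* reports whether it is. A query is *elementary* if $|A|=|B|=1$. By the chain rule for mutual information, every query is a conjunction of elementary ones. Our lower bounds allow arbitrary queries.

If $\ell\in\mathbb F_2^m$ and $u_1,\dots,u_m$ lie in a vector space over $\mathbb F_2$, we write $\ell\cdot u=\sum_j\ell_ju_j$. The unit vectors are $e_1,\dots,e_m$.

### 2.2 Graph-Theoretical Notions

The *family* of a vertex consists of the vertex and its parents. For vertex sets $R,R_1,R_2$ of a DAG, which may overlap, we say that $R$ *separates* $R_1$ from $R_2$ if $R_1\setminus R$ and $R_2\setminus R$ are disjoint and d-separated given $R$. This holds vacuously if either difference is empty.

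**Fact 2.1 ([LDLL90]).** *Let $\mathcal G$ be a DAG with a fixed topological order.*

1. *$\mathcal G$ is an I-map of $\mathbb P$ if and only if every variable is independent of its other predecessors given its parents. In that case, $X_{R_1}\perp X_{R_2}\mid X_R$ whenever $R$ separates $R_1$ from $R_2$.*
2. *Suppose $R$ separates $R_1$ from $R_2$. Let $U$ consist of $R\cup R_1\cup R_2$ and all its ancestors. Then $U$ has a partition into $U_1,U_2,R$ with $R_i\setminus R\subseteq U_i$, such that the family of each vertex of $U$ lies in $U_1\cup R$ or in $U_2\cup R$.*

The second item is the moralization criterion. Neither item requires positivity.

**Fact 2.2 ([Mee95]).** *Every DAG is an I-map of a strictly positive distribution of binary variables $Y$ such that $Y_{R_1}\perp Y_{R_2}\mid Y_R$ holds only if $R$ separates $R_1$ from $R_2$.*

Meek proves this for disjoint sets and almost every choice of conditional probability tables. Overlapping sets are covered too, because positivity prevents a variable outside $R$ from being a function of $Y_R$.

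### 2.3 Hidden Alternatives

Both of our lower bounds use the following lemma. The idea of checking a learner's output against the oracle, in order to treat the promise search problem, is from [BCGM25].

**Lemma 2.3.** *Let $\mathbb P_\bot$ and $\mathbb P_s$, for $s\in\mathcal S$, be distributions on the same variables, with $\deg(\mathbb P_\bot)>\Delta$. Suppose that for each query there is at most one $s$ for which its answers in $\mathbb P_s$ and $\mathbb P_\bot$ differ. Then:*

1. *distinguishing every $\mathbb P_s$ from $\mathbb P_\bot$ requires at least $|\mathcal S|/3$ queries;*
2. *finding, for every $\mathbb P_s$, an I-map of in-degree at most $\Delta$ requires at least $2|\mathcal S|/3-1$ queries.*

*Proof.* Consider an algorithm with a budget of $N$ queries. Fix its random choices and run it on $\mathbb P_\bot$, stopping it if it exceeds the budget. For all but at most $N$ values of $s$, the run on $\mathbb P_s$ is identical. Averaging over the random choices and a uniform $s$ gives $N/|\mathcal S|\ge1/3$, which is the first claim.

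Suppose the run on $\mathbb P_\bot$ outputs a DAG of in-degree at most $\Delta$. This DAG is not an I-map of $\mathbb P_\bot$, so one of the queries in Fact 2.1(1) is false in $\mathbb P_\bot$. That query is true in $\mathbb P_s$ for at most one $s$. Thus, with its random choices fixed, the algorithm succeeds for at most $N+1$ values of $s$. Averaging gives the second claim. ∎

### 2.4 Codes With Linear-Size Encoders

In a *linear circuit*, each gate has one or two parents and computes an $\mathbb F_2$-linear combination of them.

**Theorem 2.4 ([Spi96]).** *There is a constant $\gamma>0$ such that, for every $k\ge1$, some linear circuit with $k$ inputs and $O(k)$ gates has $L=\Theta(k)$ output gates, of which at least $\gamma L$ are nonzero on every nonzero input.*

We also fix a set $\Gamma\subseteq[L]\times[L]$ of $O(L)$ pairs that meets $I\times I'$ whenever $|I|,|I'|\ge\gamma L$. Such a set exists by a union bound: $\lceil2L/\gamma^2\rceil$ random pairs miss a given $I\times I'$ with probability at most $e^{-2L}<4^{-L}$.

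### 2.5 Other Related Work

Zhang, Shiragur and Uhler [ZSU24] study testing membership in a Markov equivalence class. Their lower bound is exponential in the size of the largest undirected clique of the class. That size is at most $d+1$, so the bound is constant for fixed $d$. Harviainen, Parviainen and Sharma [HPS26] study structure learning with an oracle that can make errors. Our oracle is always correct.

Chickering and Meek [CM02] weaken faithfulness to the composition property, under which independence from each member of a set implies independence from the set. The parity example above violates composition. Lemma 5.1 shows that positivity and sparsity provide a substitute for it.

Several ingredients of our construction have precedents. Hiding an exceptional set from an oracle is a classical method for matroid lower bounds [Sey81, JK82]. Combining distributions so as to intersect their independence relations appears in [GP93]. Giving each wire of a circuit two labels that differ by one global offset is the free-XOR technique for garbled circuits [KS08].

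## 3 Technical Overview

### 3.1 Hiding the Order of a Sparse Bayes Net

We take a circuit with $m$ inputs and make two variables for each wire. A secret $s\in\mathbb F_2^m$ designates one copy of each wire as *early*. The early copies evaluate the circuit and produce an output $T$. Each *late* copy is then obtained by shifting its early partner by $T$. This is a Bayes net of in-degree two.

With uniform inputs, the resulting distribution would not depend on $s$. We therefore set part of one randomly chosen input to zero. The late copy of that input then reveals $T$, which creates a dependence in every incorrect selection of input copies.

The difficulty is to prevent a query from checking a few bits of $s$ at a time. We mix in a distribution that is compatible with every secret and makes a query false unless it corresponds to a d-separation in the circuit. We then design the circuit so that its d-separations are of three kinds. In the first, one side is determined by the conditioning set. In the second, too little is observed to learn anything about $T$. Neither kind depends on $s$. The third kind checks all of $s$ at once.

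### 3.2 Local Tests for Positive Distributions

If $\mathbb P$ is positive and $\deg(\mathbb P)\le d$, then $\log\mathbb P$ is a sum of functions of at most $d+1$ variables. Take any candidate DAG and resample its last variable given its proposed parents. If the small tests pass, resampling preserves the expectation of each of these functions. This forces it to preserve $\mathbb P$. We can then remove that variable and repeat.

## 4 $\texttt{SPARSE-MAP}$ Requires Exponentially Many Tests

Fix integers $k,r\ge1$ with $m=kr\ge4$, and divide $[m]$ into $r$ blocks of size $k$. Let $F$ be the field with $2^k$ elements. Fix $\mu\in F^m$ whose entries within each block form a basis of $F$ over $\mathbb F_2$.

### 4.1 The Base Graph

We build a DAG $\mathcal D$ on a vertex set $V$ and assign a vector $\ell_w\in\mathbb F_2^m$ to each vertex $w$.

1. **Inputs.** Start with a path $1\to2\to\dots\to m$, and put $\ell_j=e_j$.
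2. **Encoders.** Attach a copy of the circuit of Theorem 2.4 to each block of inputs. For a gate $w$, let $\ell_w$ be the linear form that it computes.
3. **Links.** For each ordered pair of blocks, possibly equal, and each $(i,i')\in\Gamma$, add a vertex whose parents are output $i$ of the first block and output $i'$ of the second.
4. **Collectors.** Add a directed path with one new vertex for each vertex created so far. Give each new vertex the corresponding old vertex as an additional parent.
5. **Upper vertices.** Add a path $z_1\to\dots\to z_m$. Make input $j$ a parent of $z_j$, and make the last collector a parent of $z_1$. Write $z=z_m$.

Put $\ell_w=0$ for the vertices in steps 3–5. Call the vertices in steps 1–4 *lower*.

The graph has $O(kr^2)$ vertices, in-degree at most two, and input $1$ as its only source. Every lower vertex is an ancestor of every upper vertex. Every $\ell_w$ is supported within a single block.

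Let $\Lambda=F\times F\times\mathbb F_2$. For $u\in\Lambda^m$, with entries $u_j=(x_j,\beta_j,\sigma_j)$, define
$$\mathrm{val}_w(u)=\ell_w\cdot u\quad\text{for lower }w,\qquad \mathrm{val}_{z_j}(u)=\Big(\sum_{i\le j}\mu_ix_i,\,0,\,0\Big).$$
We write $\mathrm{val}_R(u)$ for the tuple of values on a set $R$. The value of each non-input vertex is a function of the values of its parents. Consequently,

$$\text{if }u_1,\dots,u_m\text{ is a Markov chain, then }\mathcal D\text{ is an I-map of }\mathrm{val}_V(u).\tag{1}$$

For a set $R$ of lower vertices, let $E(R)\subseteq F^m$ be the $F$-span of $\{\ell_w:w\in R\}$. A vector of $\mathbb F_2^m$ lies in $E(R)$ if and only if it lies in the $\mathbb F_2$-span of these vectors.

**Lemma 4.1.** *Let $R,R_1,R_2$ be sets of lower vertices.*

1. *If $E(R)\ne F^m$, then $\mu\notin E(R)$.*
2. *If $R\subseteq R_1\cap R_2$ and $R$ separates $R_1$ from $R_2$, then $E(R_1)\cap E(R_2)=E(R)$.*

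*Proof.* If $E(R)\neq F^m$, some nonzero $\delta\in\mathbb F_2^m$ satisfies $\ell_w\cdot\delta=0$ for all $w\in R$. Since each $\ell_w$ is supported within one block, we may restrict $\delta$ to a block on which it is nonzero. Then $\delta\cdot\mu\ne0$ by the choice of $\mu$, so $\mu\notin E(R)$.

For the second claim, apply (1) to $u_j=(x_j,0,0)$ with $x$ uniform in $F^m$. If $\lambda\in E(R_1)\cap E(R_2)$, then $\lambda\cdot x$ is a function of $\mathrm{val}_{R_1}(u)$ and also of $\mathrm{val}_{R_2}(u)$. These are independent given $\mathrm{val}_R(u)$, so $\lambda\cdot x$ is a function of $\mathrm{val}_R(u)$. Hence $\lambda\in E(R)$. ∎

The next lemma says that a separation involving an upper vertex leaves no freedom on one of its sides.

**Lemma 4.2.** *Suppose $R$ separates $R_1$ from $R_2$ in $\mathcal D$, and $R\cup R_1\cup R_2$ contains an upper vertex. Then, for some $i\in\{1,2\}$, $\mathrm{val}_R(u)$ determines $\mathrm{val}_{R_i}(u)$ as $u$ ranges over all of $\Lambda^m$.*

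*Proof.* Take the partition $U_1,U_2,R$ from Fact 2.1(2). It covers every lower vertex. Call $U_i$ *free* if it contains an input $j$ with $e_j$ outside the span of $\{\ell_w:w\in R\}$.

Suppose $U_1$ is free, as witnessed by $j$. Choose $\delta\in\mathbb F_2^m$ with $\delta_j=1$ and $\ell_w\cdot\delta=0$ for all $w\in R$. Let $\delta'$ agree with $\delta$ on the inputs in $U_1$ and vanish on the others. We claim that every lower vertex $w$ satisfies
$$\ell_w\cdot\delta'=\begin{cases}\ell_w\cdot\delta&\text{if }w\in U_1\cup R,\\ 0&\text{if }w\in U_2\cup R.\end{cases}$$
The two prescriptions agree on $R$, and they hold for inputs. For any other lower vertex, $\ell_w$ is a linear combination of its parents' vectors, and its family lies in $U_1\cup R$ or in $U_2\cup R$. The claim follows by induction in topological order.

Since $\delta'\neq0$, at least $\gamma L$ outputs of some encoder are nonzero on $\delta'$. By the claim, they all lie in $U_1$. If $U_2$ were also free, it too would contain $\gamma L$ outputs of some encoder. Some link would then have one parent in $U_1$ and one in $U_2$, contradicting the condition on families.

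So some $U_i$ is not free, and $\mathrm{val}_R(u)$ determines the values of all inputs in $U_i$. Every other vertex of $U_i$ has its parents in $U_i\cup R$. By induction, its value is determined as well. ∎

### 4.2 The Distributions

The variables are indexed by $V\times\mathbb F_2$. For $s\in\mathbb F_2^m$, the *early copy* of $w$ is $(w,\ell_w\cdot s)$, and the other copy is *late*. The early copy of $z$ is always $(z,0)$.

The DAG $\mathcal G_s$ consists of a copy of $\mathcal D$ on the early copies, together with arcs into each late copy from its early partner and from $(z,0)$. It has in-degree at most two and a single source.

**The distribution $\mathbb Q_s$.** Choose $J\in[m]$ uniformly, and put $\sigma_j=1$ if $j\ge J$ and $\sigma_j=0$ otherwise. Choose $\beta\in F^m$ uniformly subject to $\beta_J=0$. Independently, choose $x\in F^m$ uniformly. Put
$$u_j=(x_j,\beta_j,\sigma_j),\qquad T=\mu\cdot x,\qquad\theta=(0,T,0),$$
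and set
$$X_{(w,b)}=\mathrm{val}_w(u)+(b+\ell_w\cdot s)\,\theta.$$

**The distribution $\mathbb M$.** Draw $(Y_w)_{w\in V}$ from the distribution given by Fact 2.2 for $\mathcal D$. Independently, choose $\alpha\in\mathbb F_2^m$ uniformly, and set
$$X_{(w,b)}=\big(Y_w,\ \ell_w\cdot\alpha+bY_z\big).$$

**The hard instances.** The *tagged mixture* of three distributions chooses a uniform index in $\{1,2,3\}$, samples from the corresponding distribution, and appends the index to every variable. Define

- $\mathbb P_s$ as the tagged mixture of $\mathbb M,\mathbb Q_s,\mathbb Q_s$;
- $\mathbb P_\bot$ as the tagged mixture of $\mathbb M,\mathbb Q_{\mathbf 0},\mathbb Q_{\mathbf 1}$, where $\mathbf 0$ and $\mathbf 1$ are the constant vectors.

Every variable takes at most $4+2|\Lambda|=4^{k+1}+4$ values. In a tagged mixture, a query with $C=\emptyset$ is false, since both sides reveal the tag. A query with $C\ne\emptyset$ is true exactly when it is true in all three components.

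**Lemma 4.3.** *$\mathcal G_s$ is an I-map of $\mathbb P_s$. In particular, $\deg(\mathbb P_s)\le2$.*

*Proof.* In $\mathbb Q_s$, the sequence $\sigma_1,\dots,\sigma_m$ is a Markov chain. The pair $(x_j,\beta_j)$ can be generated from $(\sigma_{j-1},\sigma_j)$ and fresh randomness, where $\sigma_0=0$. So $u$ is a Markov chain, and (1) applies to the early copies. Each late copy equals its partner plus $\theta$, which is a function of $X_{(z,0)}$.

In $\mathbb M$, the vector $\alpha'=\alpha+sY_z$ is uniform and independent of $Y$. The early copy of $w$ equals $(Y_w,\ell_w\cdot\alpha')$, so the early copies factorize according to $\mathcal D$. Each late copy equals its partner plus $(0,Y_z)$.

Thus $\mathcal G_s$ is an I-map of each component. To generate the mixture, the single source chooses the tag and every other variable reads it from a parent. ∎

### 4.3 What One Query Reveals

For a set $S$ of variables, let $\bar S\subseteq V$ be its projection. Let $K(S)\subseteq\mathbb F_2^{m+1}$ be the span of $\{(\ell_w,b):(w,b)\in S\}$, and put $\tau=(0,\dots,0,1)$.

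We say that $S$ is *aligned with* $\rho\in\mathbb F_2^m$ if $b=\ell_w\cdot\rho$ for every $(w,b)\in S$. It is *aligned* if such a $\rho$ exists. By linear algebra, this happens exactly when $\tau\notin K(S)$. Define
$$S^+=\begin{cases}\bar S&\text{if }S\text{ is aligned},\\ \bar S\cup\{z\}&\text{otherwise.}\end{cases}$$

**Lemma 4.4.** *If $(A,B,C)$ is true in $\mathbb M$, then $C^+$ separates $(AC)^+$ from $(BC)^+$ in $\mathcal D$.*

*Proof.* In $\mathbb M$, knowing $X_S$ is equivalent to knowing $Y_{\bar S}$ and the values $p\cdot(\alpha,Y_z)$ for $p\in K(S)$. In particular, $Y_{S^+}$ is a function of $X_S$.

Choose a basis of $K(C)$ consisting of $\tau$, if $\tau\in K(C)$, and vectors $p_1,\dots,p_h$ whose projections to the first $m$ coordinates are linearly independent. The vector $N=(p_i\cdot(\alpha,Y_z))_{i\le h}$ is uniform and independent of $Y$. Knowing $X_C$ is equivalent to knowing $(Y_{C^+},N)$.

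The query therefore implies $Y_{(AC)^+}\perp Y_{(BC)^+}\mid(Y_{C^+},N)$. We may drop $N$ because it is independent of $Y$. The claim now follows from Fact 2.2. ∎

Call a set $S$ of variables *deficient* if it is aligned, $\bar S$ contains only lower vertices, and $E(\bar S)\neq F^m$.

**Lemma 4.5.** *If $(A,B,C)$ is true in $\mathbb M$, then at least one of the following holds.*

- *(a) One of $X_A,X_B$ is a function of $X_C$ in every $\mathbb Q_s$.*
- *(b) The set $ABC$ is deficient, and the query is true in every $\mathbb Q_s$.*
- *(c) The query is true in $\mathbb Q_s$ for at most one $s$.*

*Proof.* We begin with two observations about $\mathbb Q_s$. For $\rho\in\mathbb F_2^m$, define $u^\rho_j=u_j+(\rho_j+s_j)\theta$. Only the second coordinates change, and we denote them by $\beta^\rho$. We have
$$X_{(w,b)}=\mathrm{val}_w(u^\rho)+(b+\ell_w\cdot\rho)\,\theta.\tag{2}$$

*Observation 1. If $S$ is aligned with $\rho$, or if $S$ is not aligned and $\rho$ is arbitrary, then $X_S$ and $\mathrm{val}_{S^+}(u^\rho)$ determine each other.*

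The aligned case is immediate from (2). For the other case, the second coordinate of $X_{(w,b)}$ equals $\ell_w\cdot(\beta+sT)+bT$, which is linear in $(\ell_w,b)$. Since $\tau\in K(S)$, the value $X_S$ determines $T$. So does $\mathrm{val}_{S^+}(u^\rho)$, which includes $\mathrm{val}_z(u^\rho)=(T,0,0)$. Once $T$ is known, (2) converts in both directions.

*Observation 2. Let $\tilde u_j=u_j+(\rho_j+s_j)(0,\tilde T,0)$, where $\tilde T$ is a fresh uniform element of $F$. Then $\tilde u$ is a Markov chain in which $x$ is uniform and independent of the other coordinates. If $S$ is deficient and aligned with $\rho$, then $X_S$ has the same law as $\mathrm{val}_{\bar S}(\tilde u)$.*

Given $J$, the second coordinates of $\tilde u$ are independent and uniform, except that coordinate $J$ is zero when $\rho_J=s_J$. They are independent of $x$. The Markov property follows as in Lemma 4.3. For the last assertion, Lemma 4.1(1) gives $\mu\notin E(\bar S)$. Thus $T$ is uniform and independent of $\big((\ell_w\cdot x)_{w\in\bar S},\beta,\sigma\big)$, and replacing $T$ by $\tilde T$ does not change the law of $X_S$.

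By Lemma 4.4, $C^+$ separates $(AC)^+$ from $(BC)^+$. We distinguish two cases.

**Case 1: $(AC)^+\cup(BC)^+$ contains an upper vertex.** By Lemma 4.2, and by symmetry between $A$ and $B$, we may assume that $\mathrm{val}_{C^+}$ determines $\mathrm{val}_{(BC)^+}$. Choose $\rho$ aligned with $BC$ if possible, otherwise aligned with $C$ if possible, and otherwise arbitrarily. Observation 1 applies to both $C$ and $BC$ with this $\rho$. Hence $X_C$ determines $X_B$, which is (a).

**Case 2: $(AC)^+\cup(BC)^+$ contains only lower vertices.** Since $z$ is upper, both $AC$ and $BC$ are aligned. Write $E_A=E(\overline{AC})$, $E_B=E(\overline{BC})$ and $E_C=E(\bar C)$. Lemma 4.1(2) gives
$$E_A\cap E_B=E_C.\tag{3}$$

We first show that $ABC$ is aligned. Otherwise $\tau=p+p'$ with $p\in K(AC)$ and $p'\in K(BC)$. The vectors $p$ and $p'$ have the same first $m$ coordinates. By (3), so does some $p''\in K(C)$. Then $p+p''$ and $p'+p''$ lie in $\{0,\tau\}$ and sum to $\tau$, so one of them equals $\tau$. This contradicts the alignment of $AC$ or of $BC$.

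Fix $\rho$ with which $ABC$ is aligned. This choice does not depend on $s$. By (2), $X_{(w,b)}=\ell_w\cdot u^\rho$ for every $(w,b)\in ABC$. There are three subcases.

*Case 2.1: $E_A+E_B\ne F^m$.* Then $ABC$ is deficient. By Observation 2, $X_{ABC}$ is distributed as $\mathrm{val}_{\overline{ABC}}(\tilde u)$. By (1) and the separation, the query is true. This is (b).

*Case 2.2: $E_A=F^m$ or $E_B=F^m$.* Say $E_A=F^m$. Then $E_B=E_C$ by (3), so $X_B$ is a function of $X_C$. This is (a).

*Case 2.3: $E_A+E_B=F^m$, and both are proper subspaces.* We show that the query is false in $\mathbb Q_s$ whenever $s\ne\rho$, which gives (c). Choose $j$ with $s_j\ne\rho_j$, and write
$$\mu=\mu_A+\mu_B,\qquad e_j=\eta_A+\eta_B,\qquad \mu_A,\eta_A\in E_A,\quad\mu_B,\eta_B\in E_B.$$
Let $\chi:F\to\{\pm1\}$ be a nontrivial additive character, and put
$$f=\chi(\mu_A\cdot x+\eta_A\cdot\beta^\rho),\qquad g=\chi(\mu_B\cdot x+\eta_B\cdot\beta^\rho).$$
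Then $f$ is a function of $X_{AC}$ and $g$ is a function of $X_{BC}$. Since $\beta_j^\rho=\beta_j+T$,
$$\mathbb E[fg]=\mathbb E\big[\chi(T+\beta_j^\rho)\big]=\mathbb E[\chi(\beta_j)]=\Pr[J=j]=\frac1m.\tag{4}$$

We have $\mu_A\notin E_C$, since otherwise $\mu\in E_B$, contrary to Lemma 4.1(1). The set $AC$ is deficient, so by Observation 2 we may compute $\mathbb E[f\mid X_C]$ with $\tilde u$ in place of $u^\rho$. Condition on the second and third coordinates of $\tilde u$ and on $(\ell_w\cdot x)_{w\in\bar C}$. This fixes $\mathrm{val}_{\bar C}(\tilde u)$ and leaves $\mu_A\cdot x$ uniform. Hence $\mathbb E[f\mid X_C]=0$.

If the query were true, we would have $\mathbb E[fg]=\mathbb E\big[\mathbb E[f\mid X_C]\,\mathbb E[g\mid X_C]\big]=0$, contradicting (4). ∎

The same classification shows that $\mathbb P_\bot$ has no sparse I-map.

**Lemma 4.6.** $\deg(\mathbb P_\bot)\ge m-1$.

*Proof.* Let $\mathbb Q'$ be $\mathbb Q_{\mathbf 0}$ conditioned on $J=1$. Under $\mathbb Q'$ the vector $\sigma$ is fixed, so:

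- all variables together take exactly $|F|^{2m-1}$ values;
- each variable takes at most $|F|^2$ values;
- by (2), each deficient set takes at most $|F|^{2m-2}$ values.

Take an I-map of $\mathbb P_\bot$ and a topological order. Let $v$ be the last variable that is not a function of its predecessors under $\mathbb Q'$. Let $C$ be its set of parents, and let $B$ be the set of its other predecessors. Under $\mathbb Q'$, the set $\{v\}\cup B\cup C$ determines all variables, so it is not deficient.

We claim that $X_B$ is a function of $X_C$ under $\mathbb Q'$. This is trivial if $B=\emptyset$. Otherwise the query $(\{v\},B,C)$ is true in $\mathbb P_\bot$, and hence in $\mathbb M$, $\mathbb Q_{\mathbf 0}$ and $\mathbb Q_{\mathbf 1}$. Alternatives (b) and (c) of Lemma 4.5 are excluded, so (a) holds. Functional dependence survives conditioning on $J=1$, and $X_v$ is not a function of $X_C$ under $\mathbb Q'$. This proves the claim.

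Therefore $\{v\}\cup C$ determines all variables under $\mathbb Q'$. Counting values gives $2(|C|+1)\ge2m-1$, so $|C|\ge m-1$. ∎

### 4.4 Proof of Theorem 1.2

Consider any query. If $C=\emptyset$, or if the query is false in $\mathbb M$, then it is false in $\mathbb P_\bot$ and in every $\mathbb P_s$. Otherwise Lemma 4.5 applies. Under (a) or (b), the query is true in $\mathbb P_\bot$ and in every $\mathbb P_s$. Under (c), it is false in at least one of $\mathbb Q_{\mathbf 0},\mathbb Q_{\mathbf 1}$. It is then false in $\mathbb P_\bot$, and true in $\mathbb P_s$ for at most one $s$.

By Lemmas 2.3, 4.3 and 4.6, at least $2^m/3$ queries are needed to distinguish $\deg(\mathbb P)\le2$ from $\deg(\mathbb P)>m-2$. At least as many are needed to find an I-map of in-degree at most $m-2$ under the promise.

It remains to choose $k$ and $r$. The construction has at most $c_1kr^2$ variables, for an absolute constant $c_1$. Given $n$ and $q$, put
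$$k=\min\Big\{\lfloor\log_4(q-4)\rfloor-1,\ \lfloor n/c_1\rfloor\Big\},\qquad r=\Big\lfloor\sqrt{n/(c_1k)}\Big\rfloor.$$
For large $n$ and $20\le q\le2^n$, we have $k,r\ge1$, $k=\Theta(\log q)$ and $4^{k+1}+4\le q$. Hence $m=kr=\Omega(\sqrt{n\log q})$.

Add constant variables until there are exactly $n$. They can be deleted from any query or I-map, so they affect none of the bounds. Taking $c$ small enough completes the proof. ∎

**Remark 4.7.** $\texttt{SPARSE-MAP}_1$ can be solved with $O(n^3)$ queries. Repeatedly find $v,w$ such that $X_v$ is independent of all other remaining variables given $X_w$. Make $w$ the parent of $v$, and remove $v$.

To see that this never gets stuck, suppose the remaining distribution has a spanning tree as an I-map. Any leaf provides a suitable pair. Given any suitable pair $(v,w)$, replace the first edge on the path from $v$ to $w$ by $vw$, and replace every other edge $vy$ by $wy$. By data processing, the total mutual information across the edges does not decrease. By [CL68], the new tree is also an I-map. It has $v$ as a leaf, so the promise survives the removal of $v$.

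## 5 Learning Positive Bayes Nets

### 5.1 From Local to Global Independence

Say that a strictly positive distribution has *order at most $d+1$* if its logarithm is a sum of functions of at most $d+1$ variables each. This holds whenever $\deg(\mathbb P)\le d$. The proof below uses the classical moment-matching argument for exponential families (see [Csi75]).

**Lemma 5.1.** *Let $\mathbb P$ be strictly positive of order at most $d+1$. Let $\mathcal G$ be any DAG of in-degree at most $d$, with a fixed topological order. Suppose that*
$$X_v\perp X_B\mid X_{\mathrm{Pa}(v)}\tag{5}$$
*for every $v$ and every set $B$ of at most $d$ predecessors of $v$ outside $\mathrm{Pa}(v)$. Then $\mathcal G$ is an I-map of $\mathbb P$.*

*Proof.* We use induction on the number of variables. Let $v$ be last in the order, let $W$ be the set of other variables, and define the strictly positive distribution
$$\mathbb P'(x)=\mathbb P(x_W)\,\mathbb P\big(x_v\mid x_{\mathrm{Pa}(v)}\big).$$
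The distributions $\mathbb P$ and $\mathbb P'$ have the same marginal on $W$. By (5), they also have the same marginal on $\{v\}\cup B$ for every $B\subseteq W$ with $|B|\le d$.

The function
$$\varphi(x)=\log\frac{\mathbb P(x)}{\mathbb P'(x)}=\log\mathbb P(x)-\log\mathbb P(x_W)-\log\mathbb P\big(x_v\mid x_{\mathrm{Pa}(v)}\big)$$
is a sum of terms, each depending only on $W$ or only on one such set $\{v\}\cup B$. Therefore
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\mathbb E_{\mathbb P}[\varphi]-\mathbb E_{\mathbb P'}[\varphi]=0,$$
and so $\mathbb P=\mathbb P'$.

For any fixed value $a$ of $X_v$, it follows that
$$\log\mathbb P(x_W)=\log\mathbb P(x_W,a)-\log\mathbb P\big(a\mid x_{\mathrm{Pa}(v)}\big).$$
Thus the marginal on $W$ again has order at most $d+1$. By induction it factorizes according to $\mathcal G-v$, and hence $\mathbb P$ factorizes according to $\mathcal G$. ∎

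### 5.2 Hiding a Conditioning Set

For the lower bound, we use an Ising model on two *hubs* $h,h'$ and $N$ *leaves* $y_1,\dots,y_N$, all taking values in $\{\pm1\}$. Its probabilities are proportional to
$$\exp\Big(\lambda hh'+\sum_{i=1}^Na_iy_i(h+h')\Big).$$
Choose $a_i>0$ so that $\frac12\ln\cosh(2a_i)=2^{-i}$. Summing out $y_i$ then adds $2^{-i}$ to the coefficient of $hh'$.

Let $\mathbb I_\bot$ be the model with $\lambda=1$. For $S\subseteq[N]$, let $\mathbb I_S$ be the model with $\lambda=-\sum_{i\notin S}2^{-i}$.

**Lemma 5.2.** *A query is true in $\mathbb I_\bot$ exactly when its conditioning set contains both hubs. In $\mathbb I_S$, the only additional true query, up to exchanging its sides, is $h\perp h'\mid y_S$.*

*Proof.* The leaves are independent given both hubs. Suppose that $C$ omits a hub, and condition on any value of $X_C$. The variable $Z=h+h'$ is not constant. Given the hubs, the leaves outside $C$ are independent with means $\frac12\tanh(2a_i)Z$. So any two of these leaves have positive covariance.

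Each of them also has positive covariance with any hub $h\notin C$. Indeed, $\operatorname{Cov}(Z,h)$ equals $\operatorname{Var}(Z)$ if $h'\in C$, and equals $\operatorname{Var}(Z)/2$ otherwise, by symmetry.

Only the query $h\perp h'\mid y_C$ remains. It is true exactly when $\lambda+\sum_{i\notin C}2^{-i}=0$. This never happens in $\mathbb I_\bot$. In $\mathbb I_S$, it happens exactly when $C=S$. ∎

### 5.3 Proof of Theorem 1.3

**Upper bound.** Condition (5) is necessary for $\mathcal G$ to be an I-map, and by Lemma 5.1 it is sufficient. For $B=\{b_1,\dots,b_t\}$, it is the conjunction of the elementary statements
$$X_v\perp X_{b_i}\mid X_{\mathrm{Pa}(v)\cup\{b_1,\dots,b_{i-1}\}},\qquad i=1,\dots,t.$$
Each conditioning set has size at most $2d-1$. There are at most $n^{2d+1}$ such statements, and their answers decide (5) for every DAG of in-degree at most $d$.

**Lower bound.** Take $d$ *main* hubs, two *extra* hubs, and $N=n-d-2$ leaves. For $S\subseteq[N]$ with $|S|=d-2$, build a distribution $\mathbb P_S$ from the following independent components:

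- for each pair of main hubs, a copy of $\mathbb I_S$ on that pair and all the leaves;
- for each other pair of hubs, two fair bits that agree with probability $2/3$.

Each variable is the tuple of its values in the components that contain it. Define $\mathbb P_\bot$ in the same way, using $\mathbb I_\bot$. These distributions are strictly positive, and their alphabet sizes depend only on $d$.

A query is true exactly when its restriction to each component is true, where a restriction with an empty side counts as true. By Lemma 5.2, its answers in $\mathbb P_S$ and $\mathbb P_\bot$ can differ only if the set of leaves in $C$ equals $S$. This happens for at most one $S$.

Consider the following DAG. Put a complete DAG on $S$ and an arc between the extra hubs. Give each main hub as parents the set $S$ and both extra hubs. Give each leaf outside $S$ as parents all the main hubs. The in-degree is $d$. By Lemma 5.2, every component factorizes according to this DAG, so $\deg(\mathbb P_S)\le d$.

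In $\mathbb P_\bot$, any two hubs are dependent given any set of other variables. They must therefore be adjacent in every I-map. The last of the $d+2$ hubs in a topological order then has at least $d+1$ parents, so $\deg(\mathbb P_\bot)>d$.

Lemma 2.3 now gives a lower bound of $\frac23\binom{n-d-2}{d-2}-1=\Omega(n^{d-2})$ queries. ∎

## 6 Conclusion

Sparsity alone does not make constraint-based learning efficient: finding an I-map of in-degree two can take $2^{\Theta(n)}$ independence tests. Strict positivity reduces the number of tests to $n^{\Theta(d)}$ without any form of faithfulness. This upper bound assumes exact tests and does not give a polynomial running time.

Two quantitative gaps remain. For positive distributions, we have only placed the exponent between $d-2$ and $2d+1$. For general distributions, our $2^{\Omega(n)}$ bound uses exponentially large alphabets, which leads to the following question.

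> Over an alphabet of constant size, does $\texttt{SPARSE-MAP}_2$ require $2^{\Omega(n)}$ tests, or is the bound $2^{\Omega(\sqrt n)}$ closer to the truth?
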